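# Spatial autocorrelation and the tractability of robust covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local outlier detection relies on robust, affine equivariant covariance estimates, which are usually computed by heuristics. This paper shows that spatial dependence makes such estimation provably tractable, and determines how much dependence is needed. Suppose that every neighborhood of $m$ observations contains $m-k$ regular ones, where $k<m/2$, and that in every direction a share of at least $\theta$ of their variance lies between the neighborhoods. If $\theta>k/(m-k)$, a new affine equivariant estimator recovers their covariance in deterministic polynomial time, up to a factor that depends neither on the dimension nor on the outliers. If $\theta<k/(m-k)$, no polynomial-time algorithm guarantees even an exponential factor, unless NP = RP. For separable Gaussian random fields with bounded correlation range and sufficiently strong autocorrelation, a sample size linear in the dimension is enough. Known efficient methods for independent data need a quadratic sample size at a constant contamination level.

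**Keywords:** Spatial autocorrelation · Breakdown point · Computational threshold

## 1 Introduction

A local outlier is an observation that differs from its spatial neighbors. For $n$ observations of $p$ variables, the difference is commonly measured by a pairwise Mahalanobis distance (Filzmoser et al., 2014; Ernst and Haesbroeck, 2017). The covariance matrix in this distance must be accurate in every direction, since outliers that inflate a single direction can hide in it.

The standard choices are the Minimum Covariance Determinant (MCD) estimator (Rousseeuw, 1985) and its regularized version, the MRCD (Boudt et al., 2020). Puchhammer and Filzmoser (2023) extend them to the spatially smoothed MRCD (ssMRCD), which selects a subset in each neighborhood and averages the resulting covariances over space. They obtain affine equivariance from an MCD target matrix, and they measure breakdown by the fraction of outliers within a neighborhood. Their breakdown results concern the global optimum, which the C-steps of Rousseeuw and Van Driessen (1999) need not find. The algorithm nevertheless behaves well in their simulations, and they suggest spatial correlation as a possible reason.

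Without spatial structure there are serious obstacles. Computing the MCD is NP-hard (Bernholt and Fischer, 2004), and recovering a subspace in the presence of outliers is hard under the small set expansion hypothesis (Hardt and Moitra, 2013). Even independent Gaussian data with a fraction $\varepsilon$ of outliers are difficult. For small $\varepsilon$, a sample of size $O(p)$ suffices statistically (Chen et al., 2018). However, the efficient estimator of Duchi et al. (2025) requires $\varepsilon\lesssim p^{-1/2}$, and that of Diakonikolas et al. (2024) requires more than $\varepsilon^2p^2$ observations. Lower bounds in restricted models indicate that $p^2$ cannot be avoided (Diakonikolas et al., 2017; Mao and Wein, 2021).

We show that spatial autocorrelation removes these obstacles above an exact threshold. Let $\eta$ be the largest ratio of discarded to retained observations in a neighborhood. Let $\theta$ be the smallest autocorrelation of a linear combination of the variables, computed from the retained regular observations.

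- For $\theta>\eta$, their covariance can be estimated in polynomial time within a factor of essentially $(\theta-\eta)^{-2}$. No distributional assumption is needed (Theorems 1–3).
- For $\theta<\eta$, the problem is intractable in the worst case unless NP = RP, even on data where exhaustive search succeeds (Theorem 4).

Thus the contamination per neighborhood that efficient estimators can always withstand has the threshold $\theta/(1+\theta)$. This reaches the classical value $1/2$ as $\theta\to1$. We also treat data in which a few directions lack autocorrelation, for small $\eta$ and under a non-degeneracy condition (Theorem 5). For Gaussian fields we give error bounds at sample size $O(p)$ and a lower bound for low-degree polynomials (Theorems 6 and 7). All positive results require a bound on the outliers in *each* neighborhood, and none of them settles the problem for independent data.

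Several ingredients are known. Our criterion is a trimmed multivariate form of the ratio of Geary (1954), as used for min/max autocorrelation factors by Switzer and Green (1984). Weights on pairs follow the lifting of Sherali and Adams (1990). Searching for a reweighting that carries a certificate is a theme of Kothari et al. (2018). The inequality behind Theorem 1 is an uncertainty principle of the type of Landau and Pollak (1961), with relatives on graphs in Pesenson (2008) and Tsitsvero et al. (2016). To our knowledge, the use of autocorrelation as a certificate of robustness and the resulting threshold are new.

Section 2 defines the estimator and derives its robustness. Section 3 treats computation and hardness. Gaussian fields are studied in Section 4 and a specific model in Section 5. All proofs are collected in the appendix.

## 2 Methodology

### 2.1 Minimum Geary ratio estimators

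Let $x_1,\dots,x_n\in\mathbb R^p$ be partitioned into neighborhoods $a_1,\dots,a_N$ of sizes $n_i$. Fix integers $h_i\in(n_i/2,n_i]$ and put
$$k_i=n_i-h_i,\qquad \eta=\max_i k_i/h_i<1 .$$
A *subset combination* $\mathcal H=(H_1,\dots,H_N)$ consists of sets $H_i\subseteq a_i$ of size $h_i$. The smoothing weights $\omega_i>0$ sum to one. They describe a window around the location of interest, and the estimator is computed once per window. We write $A[v]=v'Av$, and $A\preceq B$ if $B-A$ is positive semidefinite.

Let $\mathcal W$ be the polytope of weights with $0\le w_j\le\omega_i/h_i$ for $j\in a_i$ and $\sum_{j\in a_i}w_j=\omega_i$. Its vertices correspond to the subset combinations. We also weight *pairs* of neighbors. Let $\mathcal Z$ be the polytope of symmetric non-negative $n\times n$ matrices $z$ that vanish on pairs from different neighborhoods, have row sums $w\in\mathcal W$, and satisfy
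$$z_{jl}\le w_j/h_i\qquad(j,l\in a_i).\tag{1}$$
Condition (1) forces a retained observation to spread its weight over at least $h_i$ members of its neighborhood. Define
$$\mu(z)=\sum_jw_jx_j,\qquad S(z)=\sum_jw_jx_jx_j'-\mu(z)\mu(z)',\qquad V(z)=\frac12\sum_{j,l}z_{jl}(x_j-x_l)(x_j-x_l)'.$$
The *autocorrelation* of $z$ is one minus its largest Geary ratio,
$$\theta(z)=1-\max_{v\ne0}\frac{V(z)[v]}{S(z)[v]}\in[-1,1],$$
with $\theta(z)=-1$ if $S(z)$ is singular.

We identify $\mathcal H$ with the matrix that has entries $\omega_i/h_i^2$ on $H_i\times H_i$ and zeros elsewhere. Then $S(\mathcal H)$ is the weighted covariance of the selected observations. Its within-neighborhood part is $V(\mathcal H)$, which is the unregularized ssMRCD matrix up to normalizing factors. Hence $\theta(\mathcal H)$ is the smallest share of variance that lies between neighborhoods. It can be positive only if $N>p$.

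Given a tolerance $\gamma\ge0$, a *minimum Geary ratio (MGR) estimator* is $\hat\mu=\mu(\hat z)$, $\hat\Sigma=S(\hat z)$, where $\hat z\in\mathcal Z$ satisfies
$$\theta(\hat z)\ge\max_{\mathcal H}\theta(\mathcal H)-\gamma.\tag{2}$$
It needs no target matrix and no knowledge of the spatial correlation.

### 2.2 Theoretical properties

By (1), a retained outlier spends most of its weight on regular neighbors. A direction dominated by outliers therefore has autocorrelation at most about $\eta$. For $\theta>\eta$, this is quantified by
$$\Gamma(\theta,\eta)=\Big(\sqrt{\theta(1-\eta)}-\sqrt{\eta(1-\theta)}\Big)^{-2}\le(\theta-\eta)^{-2}.$$

**Theorem 1 (Certificate).** *Let $z\in\mathcal Z$ satisfy $\theta(z)\ge\theta>\eta$. Then, for every $\tilde z\in\mathcal Z$,*
$$S(z)+\big(\mu(z)-\mu(\tilde z)\big)\big(\mu(z)-\mu(\tilde z)\big)'\preceq\Gamma(\theta,\eta)\,S(\tilde z).$$
*The constant cannot be improved in general.*

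*Proof.* See Appendix A.1.

One eigenvalue computation thus certifies that $S(z)$ is within a constant factor of the smallest variance among exponentially many subset combinations, in all directions at once. The check also applies to subsets found by C-steps. Using the theorem twice gives robustness.

**Theorem 2 (Bias and breakdown).**

a. *Suppose that $\theta(\mathcal H^*)\ge\theta+\gamma$ for some $\theta>\eta$. Put $\Gamma=\Gamma(\theta,\eta)$, $\mu^*=\mu(\mathcal H^*)$ and $S^*=S(\mathcal H^*)$. Whatever the observations outside $\mathcal H^*$ are,*
$$\Gamma^{-1}S^*\preceq\hat\Sigma\preceq\Gamma S^*,\qquad(\hat\mu-\mu^*)'(S^*)^{-1}(\hat\mu-\mu^*)\le\Gamma .$$

b. *Let $k_i/n_i=\varepsilon$ for all $i$, and suppose that a data set has autocorrelation $\theta_X>\varepsilon$ when nothing is trimmed. Then each of its subset combinations satisfies*
$$\theta(\mathcal H)\ge1-(1-\theta_X)\,\Gamma(\theta_X,\varepsilon).$$

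*Proof.* See Appendix A.1.

If the bound in part b exceeds $\eta+\gamma$, then $k_i$ arbitrary replacements in all neighborhoods simultaneously cause neither explosion nor implosion. For small $\gamma$, the value $\theta_X=0.9$ allows $\varepsilon=1/3$. Every $\varepsilon<1/2$ is allowed once $\theta_X$ is close enough to one.

The bound on each neighborhood is essential to the approach. Repeating every point of an arbitrary data set produces neighborhoods with autocorrelation one. Allowing whole neighborhoods to be replaced would therefore bring back the unstructured problem.

### 2.3 Local outlier detection

The next distance of Ernst and Haesbroeck (2017) is the smallest Mahalanobis distance from an observation to its spatial neighbors. Let $\hat d$ and $d^*$ be its values under $\hat\Sigma$ and $S^*$. In the setting of Theorem 2a,
$$\Gamma^{-1/2}d^*\le\hat d\le\Gamma^{1/2}d^*$$
for all observations. For a cut-off $c$, every observation with $d^*>c\sqrt\Gamma$ is flagged, and none with $d^*\le c/\sqrt\Gamma$ is. This bounds masking and swamping through the covariance estimate independently of $p$.

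## 3 Algorithm and computational threshold

Since $S$ is matrix concave and $V$ is linear, the function
$$\phi_t(z)=\lambda_{\min}\big((1-t)S(z)-V(z)\big)$$
is concave on $\mathcal Z$ for $t\le1$. Problem (2) can therefore be solved by bisection.

> **Algorithm 1: MGR estimator.**
>
> **Step 1.** Center the data matrix, and multiply it on the right by the inverse of its first $p$ linearly independent rows. If there are no such rows, return a fixed $z\in\mathcal Z$.
>
> **Step 2.** To test a value $t$, maximize $\phi_t$ over $\mathcal Z$ to the accuracy given in Appendix A.2. Accept $t$ if the solution has $\phi_t(z)>0$.
>
> **Step 3.** If $t=-1$ is rejected, return a fixed $z$. Otherwise bisect $[-1,1]$ down to length $\gamma/2$, moving upward after each acceptance.
>
> **Step 4.** Let $\hat z$ be the last accepted solution. Compute $\hat\mu$ and $\hat\Sigma$ from the original data.

**Theorem 3 (Computation).** *Let the data, the weights $\omega_i$ and $\gamma\in(0,1)$ be rational.*

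a. *Algorithm 1 returns a solution of (2) in deterministic time polynomial in the input length. The computed estimators are affine equivariant.*

b. *Suppose that $\theta(\hat z)>\eta$. Let $H_i$ contain the $h_i$ points of $a_i$ closest to $\hat\mu$ in the Mahalanobis distance of $\hat\Sigma$. Then*
$$\det S(\mathcal H)^{1/p}\le\Gamma(\theta(\hat z),\eta)\,\min_{\tilde{\mathcal H}}\det S(\tilde{\mathcal H})^{1/p}.$$

*Proof.* See Appendix A.2.

By part b, one C-step from the MGR estimate approximates the global optimum of the MCD criterion with neighborhood-wise trimming.

A converse is meaningful only for data from which $S(\mathcal H^*)$ can be estimated at all. Let $\kappa(\mathcal H)$ be the smallest $\kappa\ge1$ with $S(\mathcal H)\preceq\kappa S(\tilde{\mathcal H})$ for all $\tilde{\mathcal H}$. Minimizing $\kappa$ by exhaustive search estimates $S(\mathcal H^*)$ within the factor $\kappa(\mathcal H^*)$ on both sides.

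**Theorem 4 (Sharpness of the threshold).** *Fix integers $m>2k\ge2$ and $b\ge1$, and a number $0\le\theta<k/(m-k)$. Let $n_i=m$, $k_i=k$ and $\omega_i=1/N$. Consider rational data sets that have a combination $\mathcal H^*$ with $\theta(\mathcal H^*)\ge\theta$ and $\kappa(\mathcal H^*)\le n$. If a randomized polynomial-time algorithm returns on every such data set, with probability at least $2/3$, a matrix $\hat\Sigma$ with*
$$2^{-n^b}S(\mathcal H^*)\preceq\hat\Sigma\preceq2^{n^b}S(\mathcal H^*),$$
*then NP = RP.*

*Proof.* See Appendix A.3.

The algorithm in this theorem need not be equivariant. Together, Theorems 2–4 leave only the boundary case $\theta=\eta$ open.

Real data may contain a few directions of pure noise. For small contamination, the exponential cost can be confined to their number.

**Theorem 5 (Directions without autocorrelation).** *For all $\theta\in(0,1]$ and $\kappa\ge1$ there are $\eta_0>0$ and $C<\infty$ with the following property. Let the input be rational, $\eta\le\eta_0$, $S(\mathcal H^*)$ regular and $\kappa(\mathcal H^*)\le\kappa$. Suppose that at most $q$ eigenvalues of $S(\mathcal H^*)^{-1}V(\mathcal H^*)$ exceed $1-\theta$. Given $\theta,\kappa,q$, a matrix $\tilde\Sigma$ with*
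$$S(\mathcal H^*)\preceq\tilde\Sigma\preceq C\,S(\mathcal H^*)$$
*can be found by solving polynomially many eigenvalue problems and semidefinite programs, each of size $2^{Cq}\,\mathrm{poly}(n)$.*

*Proof.* See Appendix A.4.

## 4 Gaussian random fields

Let $g_1',\dots,g_n'$ be the rows of a matrix whose $p$ columns are independent $\mathcal N(0,R)$ vectors, where $R$ is an unknown $n\times n$ correlation matrix. The clean data are one realization of
$$x_j=\mu_j+A_jg_j .$$
The target is a regular local covariance $\Sigma=AA'$. Within the window we assume, for some $\mu$ and $\delta_0$, that
$$\|A^{-1}A_j-I\|\le\delta_0,\qquad\|A^{-1}(\mu_j-\mu)\|\le\delta_0,$$
in the spectral and Euclidean norms. Separable fields, such as the Matérn fields simulated by Puchhammer and Filzmoser (2023), have $\delta_0=0$.

Put $d_j=\omega_i/n_i$ for $j\in a_i$ and $D=\operatorname{diag}(d_j)$. Let $\varepsilon=\max_ik_i/n_i>0$. For $t>0$ define
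$$n_{\rm eff}=\|D^{1/2}RD^{1/2}\|^{-1},\qquad\delta=\delta_0+\sqrt{\frac{p+t}{n_{\rm eff}}},\qquad\theta_0=\sum_i\frac{\omega_i}{n_i^2}\sum_{j,l\in a_i}R_{jl}.$$
Thus $\theta_0$ is the average correlation within a neighborhood. Let $\theta_0(\mathcal H)$ be the same average with $H_i,h_i$ in place of $a_i,n_i$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that each of the following holds with probability at least $1-Ce^{-t}$.*

a. *If $\mathcal H^*$ is chosen independently of the field, its observations are uncontaminated, and $\delta\le c$, then*
$$\|\Sigma^{-1/2}S(\mathcal H^*)\Sigma^{-1/2}-I\|\le C\delta,\qquad\theta(\mathcal H^*)\ge\theta_0(\mathcal H^*)-C\delta.$$

b. *Suppose that*
$$\Delta:=\frac{\delta}{\sqrt{\theta_0}}+\frac{\varepsilon\log(1/\varepsilon)+\gamma}{\theta_0}\le c .$$
*Then, simultaneously for all replacements of at most $k_i$ observations in each $a_i$, every MGR estimator satisfies*
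$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\Delta.$$

*Proof.* See Appendix A.5.

If $d_j=1/n$ and $\sum_l|R_{jl}|\le L$ for all $j$, then $n_{\rm eff}\ge n/L$. So for bounded $L$ and small $\delta_0$, both parts need only $n=O(p)$ observations. With Theorem 2, part a gives a constant factor whenever $\theta_0(\mathcal H^*)$ exceeds $\eta$ by a fixed margin. Part b gives a small relative error, even if the positions of the outliers depend on the data.

## 5 Example

Take $N$ independent, equally weighted neighborhoods of size $m$, with correlation $r\in[0,1)$ between any two members. Let $\delta_0=0$ and $k_i=k$ with $1\le k<m/2$. Then $\theta_0=(1+(m-1)r)/m$ and $n_{\rm eff}=N/\theta_0$. For fixed $m,k,r$ and outliers at random positions, Theorem 6a shows that $N=O(p)$ neighborhoods suffice if
$$k<1+(m-k-1)r.$$
For $t=p$ and negligible $\gamma$, the error bound of Theorem 6b is of order
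$$\sqrt{p/N}+\varepsilon\log(1/\varepsilon)/\theta_0.$$
The next result indicates that neither statement can be improved much by efficient methods.

**Theorem 7.** *Put $\sigma=(\theta_0-\varepsilon)/(\theta_0+\varepsilon-2\varepsilon\theta_0)$ if $\theta_0>\varepsilon$, and otherwise let $\sigma\in(0,1)$ be arbitrary. Let $Q$ be the law of centered clean data with $\Sigma=I$. There is a law $P$ of the following form: a unit vector $v$ is drawn uniformly, centered clean data are generated with $\Sigma=I-(1-\sigma^2)vv'$, and $k$ randomly placed observations per neighborhood are replaced. It satisfies*
$$(E_Pf-E_Qf)^2\le\big(e^{CN\ell^2/p^2}-1\big)\operatorname{Var}_Qf$$
*for every polynomial $f$ of degree $\ell\le p/C$, where $C$ depends only on $m$ and $r$.*

*Proof.* See Appendix A.6.

Let $N\ell^2=o(p^2)$. If $k\ge1+(m-1)r$, such polynomials miss an arbitrarily large change of relative variance. This includes independent data with one outlier per neighborhood. For smaller $k$ they miss a change of at least $\varepsilon(1-\theta_0)/\theta_0$. For $\theta_0$ bounded away from one, this matches the contamination term of Theorem 6b up to the logarithm. Unlike Theorem 4, the statement concerns a restricted class of methods.

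## 6 Conclusions

When the outliers in each neighborhood are limited, spatial autocorrelation makes robust affine equivariant covariance estimation tractable. If the autocorrelation exceeds $\eta$ in all directions, the MGR estimator has dimension-free bias, runs in polynomial time and comes with a checkable certificate. No lower level of autocorrelation suffices in general, unless NP = RP.

For the Gaussian model of Section 5, the exact threshold between $1+(m-k-1)r$ and $1+(m-1)r$ remains open. The run-time bound uses the ellipsoid method, and no numerical experiments are reported here. A fast implementation and a comparison with the ssMRCD on real data are natural next steps.

## A Proofs

### A.1 Theorems 1 and 2

**Lemma.** *Let $z$ be symmetric and non-negative with row sums $w$. Let $o\in[0,1]^n$ satisfy $\sum_lz_{jl}o_l\le\eta w_j$ for all $j$. If $\eta<\theta\le1$ and*
$$\tfrac12\sum_{j,l}z_{jl}(y_j-y_l)^2\le(1-\theta)\sum_jw_jy_j^2,$$
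*then $\sum_jw_jy_j^2\le\Gamma(\theta,\eta)\sum_jw_j(1-o_j)y_j^2$.*

*Proof.* We may assume $\sum w_jy_j^2=1$. Choose angles in $[0,\pi/2]$ with
$$\theta=\sin^2\beta,\qquad\eta=\sin^2\psi,\qquad\sum_jw_j(1-o_j)y_j^2=\sin^2\varphi.$$
Put $c_{jl}=z_{jl}o_j(1-o_l)$. The assumption on $o$ gives
$$\sum_{j,l}c_{jl}y_j^2\ge\cos^2\psi\cos^2\varphi,\qquad\sum_{j,l}c_{jl}y_l^2\le\sin^2\psi\sin^2\varphi.$$
Since $c_{jl}+c_{lj}\le z_{jl}$, the triangle inequality yields
$$\cos\beta\ge\Big(\sum_{j,l}c_{jl}(y_j-y_l)^2\Big)^{1/2}\ge\cos(\psi+\varphi).$$
Hence $\varphi\ge\beta-\psi>0$, and $\sin^2(\beta-\psi)=1/\Gamma(\theta,\eta)$. ∎

The bound $\Gamma\le(\theta-\eta)^{-2}$ follows from $\theta-\eta=\sin(\beta-\psi)\sin(\beta+\psi)$.

**Theorem 1.** Let $\tilde w$ be the row sums of $\tilde z$. Fix $v$, and put $y_j=v'(x_j-\mu(\tilde z))$ and $o_j=1-h_i\tilde w_j/\omega_i$ for $j\in a_i$. Then $\sum_{l\in a_i}o_l=k_i$, so (1) gives $\sum_lz_{jl}o_l\le\eta w_j$. Moreover,
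$$V(z)[v]\le(1-\theta)S(z)[v]\le(1-\theta)\sum_jw_jy_j^2.$$
As $w_j(1-o_j)\le\tilde w_j$, the lemma gives $\sum w_jy_j^2\le\Gamma\sum\tilde w_jy_j^2$. This is the claim.

For sharpness take $p=1$, $\eta=k/h>0$ and $\varphi=\beta-\psi$. One neighborhood has $k$ points at $\cos\varphi/\sin\psi$, then $h-k$ points at $\sin\varphi/\cos\psi$, then $k$ zeros. A second one of equal weight is its negative. Selecting the first $h$ points gives $S=1$ and autocorrelation $\sin^2(\psi+\varphi)=\theta$. Selecting the last $h$ gives $S=1/\Gamma$. ∎

**Theorem 2.** a. Both $\hat z$ and $\mathcal H^*$ have autocorrelation at least $\theta$. Apply Theorem 1 in both orders.

b. Let $z^0$, with entries $\omega_i/n_i^2$ on $a_i\times a_i$, be the untrimmed pair weights. Apply the lemma to $z^0$, with $\varepsilon$ in place of $\eta$, with $o$ the indicator of the points outside $\mathcal H$, and with $y_j=v'(x_j-\mu(\mathcal H))$. This gives
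$$S(z^0)\preceq\Gamma(\theta_X,\varepsilon)(1-\varepsilon)S(\mathcal H).$$
Removing points does not increase a centered sum of squares. Hence $(1-\varepsilon)V(\mathcal H)\preceq V(z^0)\preceq(1-\theta_X)S(z^0)$, and the claim follows. ∎

### A.2 Theorem 3

a. Step 1 yields the same matrix for all regular affine images of the data, and it does not change $\theta(z)$. So $\hat z$ is invariant and the estimators are equivariant. If the rank is below $p$, then $\theta\equiv-1$ and (2) is trivial.

The matrices $S(\mathcal H)$ have rational entries of uniformly polynomial length. We can therefore compute $s_0=2^{-\mathrm{poly}}$ with $S(\mathcal H)\succeq s_0I$ whenever $S(\mathcal H)$ is regular. In Step 2 we use accuracy $s_0\gamma/4$.

This takes polynomial time. Given a convex body with a membership oracle and known inner and outer balls, a convex function with an evaluation oracle can be weakly minimized in time polynomial in the input length and the number of accuracy digits (Grötschel et al., 1988, Theorem 4.3.13). We apply this to $-\phi_t$ in the affine hull of $\mathcal Z$, where the balls are found by linear programming. Since $\phi_t$ has Lipschitz constant $2^{\mathrm{poly}}$, a small contraction toward the inner ball makes the solution exactly feasible. Positive definiteness is tested exactly.

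Acceptance of $t$ means $(1-t)S(z)\succ V(z)\succeq0$, so $\theta(z)>t$. If some $\mathcal H$ has $\theta(\mathcal H)\ge t+\gamma/2$, then $\phi_t(\mathcal H)\ge s_0\gamma/2$ and $t$ is accepted. Thus the final interval $[t_-,t_+]$ satisfies
$$\max_{\mathcal H}\theta(\mathcal H)<t_++\gamma/2\le t_-+\gamma<\theta(\hat z)+\gamma.$$
If $-1$ is rejected, every $z$ satisfies (2).

b. Put $r_j=\hat\Sigma^{-1}[x_j-\hat\mu]$. The weights of $\mathcal H$ minimize $\sum w_jr_j$ over $\mathcal W$, and the weights of $\hat z$ give the value $p$. Hence $\operatorname{tr}(\hat\Sigma^{-1}S(\mathcal H))\le p$. The inequality of arithmetic and geometric means gives $\det S(\mathcal H)\le\det\hat\Sigma$. Now apply Theorem 1. ∎

### A.3 Theorem 4

By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula. Take such a formula with $M$ non-tautological clauses, $\nu$ variables that all occur, and solution $\xi$. Put $h=m-k$, so that $\eta=k/h$.

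*Construction.* Each clause $r$ has at most seven *patterns* $\sigma$, that is, satisfying assignments of its variables. Let $\mathcal U$ be the space of real arrays $u=(u_{r\sigma})$ with two properties:

- The total $\tau(u)=\sum_\sigma u_{r\sigma}$ is the same for all clauses.
- For each variable $j$ and each truth value, the sum of $u_{r\sigma}$ over the patterns giving $j$ that value is the same for all clauses containing $j$.

Let $p=\dim\mathcal U$. A rational basis identifies rational linear forms on $\mathcal U$ with points of $\mathbb Q^p$. These forms will be the observations, and the arrays $u$ the directions. For an integer $\Lambda$ and a number $\delta>0$ chosen below, we include the following neighborhoods and their negatives.

1. For each ordered triple $f_1,f_2,f_3$ of distinct coordinate forms of a clause: $k$ copies of $f_1$, $k$ of $f_2$, one of $f_3$, and $m-2k-1$ zeros.
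2. For each unordered pair $f_1,f_2$ of such forms: $k$ copies of $\Lambda f_1$, $k$ of $\Lambda f_2$, and $m-2k$ zeros.
3. One neighborhood of $m$ copies of $\delta\tau$.

Call a coordinate *true* if its pattern agrees with $\xi$, and *false* otherwise. Let $u^*\in\mathcal U$ be the indicator of the true coordinates. Let $\Phi(u)$ be the sum of squares of the false coordinates of $u$.

To define $\mathcal H^*$, discard $k$ points in each neighborhood. In type 1, these include all copies of a true coordinate. In type 2, they are the copies of one form, the true one if it is present. Make the same choices in the negatives, so that $\mu(\mathcal H^*)=0$. Write $S^*$ and $V^*$ for the matrices of $\mathcal H^*$.

*Autocorrelation.* Summing the mean squares over the three types gives
$$NS^*[u]=Q_1+Q_2+2\delta^2\tau(u)^2,\qquad Q_1\le420\,\Phi(u),\qquad2\eta\Lambda^2\Phi(u)\le Q_2\le42\Lambda^2\Phi(u).\tag{3}$$
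The lower bound holds because every false coordinate is paired with the true one of its clause. In particular, $S^*$ is regular. In type 2, the squared mean of the selected points is $\eta$ times their mean square. Hence $N(S^*-V^*)[u]\ge\eta Q_2+2\delta^2\tau(u)^2$, and
$$\theta(\mathcal H^*)\ge\frac{\eta}{1+210/(\eta\Lambda^2)}.$$
Fix a constant $\Lambda$ such that this is at least $\theta$ and $\eta\Lambda^2\ge1$.

*Bound on $\kappa$.* Fix $\tilde{\mathcal H}$ and $u$. Let $\zeta$ be the largest absolute deviation of a value selected by $\tilde{\mathcal H}$ from the overall selected mean, in direction $u$. Then $NS(\tilde{\mathcal H})[u]\ge\zeta^2/h$. Type 3 and its negative show that $|\delta\tau(u)|$ and the absolute mean are at most $\zeta$. So all selected values are at most $2\zeta$ in absolute value.

For two false forms $f_2,f_3$ of a clause, consider the type 1 neighborhood in which $f_1$ is true. It contains $k+1$ copies of $f_2$ and $f_3$ in total, so one of them is selected. Hence at most one false coordinate per clause exceeds $2\zeta$ in absolute value. In each clause $r$ that has false patterns, let $\sigma_r$ be the one with the largest absolute coordinate, and let $c_r$ be that coordinate. The other false coordinates of the clause have absolute sum at most $e=10\zeta$.

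Let $y_j$ be the sum of $u_{r\sigma}$ over the patterns that disagree with $\xi$ at variable $j$. It does not depend on the clause $r$ containing $j$. If $\sigma_r$ flips $j$, then $|y_j-c_r|\le e$. Otherwise $|y_j|\le e$.

Suppose that $\max_j|y_j|>(2\nu+1)e$. Then for some $s\in\{e,3e,\dots,(2\nu-1)e\}$ no $|y_j|$ lies in $(s,s+2e]$, and the set $F=\{j:|y_j|>s+2e\}$ is non-empty. If clause $r$ contains some $j\in F$, then $\sigma_r$ flips $j$. Any other variable $l$ flipped by $\sigma_r$ has $|y_l|\ge|y_j|-2e>s$, so $l\in F$. Flipping $\xi$ on $F$ therefore produces the pattern $\sigma_r$ on each clause that meets $F$, and leaves the other clauses unchanged. This contradicts uniqueness.

It follows that $|c_r|\le(2\nu+2)e$ and $\Phi(u)=O(M\nu^2\zeta^2)$. By (3), $\kappa(\mathcal H^*)=O(M\nu^2)$, uniformly in $\delta$. Repeating all neighborhoods equally often leaves $S^*$ and $V^*$ unchanged and, by concavity of $S$, does not increase $\kappa$. Polynomially many repetitions give $\kappa(\mathcal H^*)\le n$, with $n$ independent of $\delta$.

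*Decoding.* Put $G=2^{n^b}$ and $\delta=1/(20G)$. The data have polynomial length and are constructed without knowing $\xi$. Given $\hat\Sigma$ as in the theorem, let $\hat u$ minimize $\hat\Sigma[u]$ subject to $\tau(u)=1$. Then
$$2\Phi(\hat u)\le NS^*[\hat u]\le G^2NS^*[u^*]=2G^2\delta^2.$$
So the false coordinates of $\hat u$ are at most $1/20$ in absolute value, and the true ones are at least $14/20$. This reveals $\xi$. ∎

### A.4 Theorem 5

We improve an upper bound iteratively, as Cheng et al. (2019) do for independent data. Put $\tilde x_j=(1,x_j')'$. For $w\in\mathcal W$ define
$$M(w)=\sum_jw_j\tilde x_j\tilde x_j',\qquad m_i(w)=\omega_i^{-1}\sum_{j\in a_i}w_j\tilde x_j,\qquad B(w)=\sum_i\omega_im_i(w)m_i(w)'.$$
Stars denote values at $\mathcal H^*$, and $\|v\|_*=M^*[v]^{1/2}$.

*Preliminaries.* By concavity, $S^*\preceq\kappa S(w)$ for all $w\in\mathcal W$. The weights $\min(w,w^*)$ have mass at least $1-\eta\ge1/2$. Hence
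$$(\mu^*-\mu(w))(\mu^*-\mu(w))'\preceq4\big(S^*+S(w)\big).$$
It follows that $M^*\preceq KM(w)$ for all $w$, with $K=17\kappa$.

By assumption, $B^*\succeq\theta M^*$ on a subspace of codimension at most $q$. Simultaneous diagonalization gives $M^*\preceq B^*/\theta+P^*$, where $0\preceq P^*\preceq M^*$ and $P^*$ has rank at most $q$. Define
$$r=\frac1{12K},\qquad s=r\sqrt{\frac{\theta}{5K}},\qquad\eta_0=\frac{s^4}4.$$

*One round.* Suppose that we know a matrix $T\succeq M^*$, and choose coordinates in which $T=I$. Each of the following three programs is feasible because of $w^*$.

First, find $w$ with $M(w)\preceq I$. Since $\sum_{j\in a_i}|w_j-w_j^*|\le2\eta\omega_i$, the Cauchy–Schwarz inequality gives $\sum_i\omega_i(v'(m_i(w)-m_i^*))^2\le4\eta\|v\|^2$. Therefore
$$\big|B(w)[v]^{1/2}-B^*[v]^{1/2}\big|\le s^2\|v\|.$$
Let $E$ be spanned by the eigenvectors of $B(w)$ with eigenvalue at most $s^2$. On $E$ we have $B^*\preceq4s^2I$. The component $v_1$ of any $v$ in $E^\perp$ satisfies
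$$\|v_1\|\le B(w)[v]^{1/2}/s\le\|v\|_*/s+s\|v\|.\tag{4}$$

Second, find $w^{(2)}$ and a form $P\succeq0$ on $E$ with $\operatorname{tr}P\le q$ and $M(w^{(2)})\preceq(4s^2/\theta)I+P$ on $E$. Split $E=E_2\oplus E_3$ orthogonally, where $E_2$ belongs to the eigenvalues of $P$ above $s^2$. Then $\dim E_2\le q/s^2$, and $M^*\preceq(5Ks^2/\theta)I=r^2I$ on $E_3$.

Third, take a grid of at most $(C/s)^{\dim E_2}$ points that approximates the unit sphere of $E_2$ within $s$. For each grid point $u$, compute $L(u)=\min_wM(w)[u]$ by sorting. Find $w^{(3)}$ such that $\tilde M=M(w^{(3)})$ satisfies
$$\tilde M\preceq I,\qquad\tilde M\preceq r^2I\ \text{ on }E_3,\qquad\tilde M[u]\le KL(u)\ \text{ on the grid}.$$

Write $v=v_1+v_2+v_3$ along $E^\perp,E_2,E_3$. As $L(u)\le\|u\|_*^2$, the grid constraints give $\tilde M[v_2]^{1/2}\le\sqrt K(\|v_2\|_*+2s\|v\|)$. Also $\|v_2\|_*\le\|v\|_*+\|v_1\|+r\|v\|$. With (4) and $s\le r$, we obtain
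$$\tilde M[v]^{1/2}\le\sqrt K\big(\|v\|_*+2\|v_1\|+4r\|v\|\big)\le\sqrt K\big(3\|v\|_*/s+6r\|v\|\big).$$
Thus $T_{\rm new}=K\tilde M\succeq M^*$ satisfies
$$T_{\rm new}[v]^{1/2}\le(3K/s)\|v\|_*+\tfrac12T[v]^{1/2}.$$

*Iteration.* Start from $T=\sum_i(\omega_i/h_i)\sum_{j\in a_i}\tilde x_j\tilde x_j'$, which satisfies $M^*\preceq T\preceq2^{\rm poly}M^*$. After polynomially many rounds, $M^*\preceq T\preceq(6K/s+1)^2M^*$. Minimizing these forms over the first coordinate shows that the Schur complement of $T$ can serve as $\tilde\Sigma$. ∎

### A.5 Theorem 6

By invariance assume $A=I$ and $\mu=0$. Put $\|y\|_d^2=\sum d_jy_j^2$. Let $X$ be the clean data matrix, and write its Gaussian input as $R^{1/2}\Xi$, where $\Xi$ has independent standard normal entries. We use two standard facts.

- For a $b$-Lipschitz seminorm $f$, the expected maximum and minimum of $f(\Xi v)$ over unit vectors $v$ are within $b\sqrt p$ of $Ef(\Xi e_1)$ (Gordon, 1985).
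- A $b$-Lipschitz function of $\Xi$ has variance at most $b^2$, and exceeds its mean by $b\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013).

For a unit vector $v$, the quantity $\|(v'(A_j-I)g_j)_j\|_d$ has mean at most $\delta_0$ and is $\delta_0n_{\rm eff}^{-1/2}$-Lipschitz in $\Xi$. A union bound over a $1/2$-net of size $5^p$ gives $\sup_v\|Xv-R^{1/2}\Xi v\|_d\le C\delta_0$ with probability at least $1-e^{-t}$. Hence each fixed seminorm $F\le\sqrt2\|\cdot\|_d$ satisfies, with probability at least $1-3e^{-t}$,
$$\sup_{\|v\|=1}\big|F(Xv)-(EF(g)^2)^{1/2}\big|\le C\delta,\qquad g\sim\mathcal N(0,R).\tag{5}$$

**a.** Let $z^*$ and $w^*$ be the weights of $\mathcal H^*$. Apply (5) to the seminorms with squares $\sum w_j^*y_j^2$, $\sum z^*_{jl}y_jy_l$ and $(\sum w_j^*y_j)^2$. Their expectations are $1$, $\theta_0(\mathcal H^*)$ and at most $2/n_{\rm eff}$. The form $S^*[v]$ is the first minus the third, and $(S^*-V^*)[v]$ is the second minus the third. Both claims follow.

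**b.** Note that $\eta=\varepsilon/(1-\varepsilon)$, and that $\varepsilon$ and $\delta^2$ are $O(\theta_0\Delta)$. Define
$$F(y)^2=\max\Big\{\sum_jr_jy_j^2:\ 0\le r_j\le d_j,\ \sum_jr_j\le4\varepsilon\Big\}.$$
With $s=2\log(1/\varepsilon)$ and a standard normal variable $Z$,
$$EF(g)^2\le4\varepsilon s+E(Z^2-s)_+\le C\varepsilon\log(1/\varepsilon).$$
Write $\xi=Xv$, and let $\bar\xi_i$ be its mean over $a_i$. Four applications of (5) give, uniformly over unit vectors $v$,
$$\|\xi\|_d^2=1+O(\Delta),\qquad\sum_i\omega_i\bar\xi_i^2=\theta_0(1+O(\Delta)),\qquad\Big(\sum_jd_j\xi_j\Big)^2+F(\xi)^2=O(\theta_0\Delta).$$
The rest of the proof is deterministic.

Let $\mathcal H^*$ avoid the replaced points, and let $J$ be its complement. Let $y$ be the observed data in direction $v$, so that $y=\xi$ outside $J$. For $z\in\mathcal Z$ put $U=\sum_{j\in J}w_jy_j^2$.

*Total variance.* The vector $r=d-(1-\varepsilon)w1_{J^c}$ satisfies $0\le r\le d$ and has mass at most $3\varepsilon$. Hence $\sum_{J^c}w_j\xi_j^2=1+O(\Delta)$ and $(\sum_{J^c}w_j\xi_j)^2=O(\theta_0\Delta)$. Since $(\sum_Jw_jy_j)^2\le\eta U$, we get
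$$(v'\mu(z))^2=O\big(\theta_0\Delta(1+U)\big),\qquad S(z)[v]=(1+U)(1+O(\Delta)).\tag{6}$$

*Pairs outside $J$.* With $z^0$ as in A.1, the matrix $z^0-(1-\varepsilon)^2z1_{J^c\times J^c}$ is symmetric and non-negative. Its row sums are at most $d_j$, and its mass is at most $1-(1-\varepsilon)^2(1-2\eta)\le4\varepsilon$. Its quadratic form at $\xi$ is therefore at most $F(\xi)^2$ in absolute value. Thus
$$\sum_{j,l\notin J}z_{jl}\xi_j\xi_l=\theta_0(1+O(\Delta)).$$

*Pairs inside $J$.* By (1), $|\sum_{j,l\in J}z_{jl}y_jy_l|\le\eta U$.

*Mixed pairs.* For $j\in J\cap a_i$ with $w_j>0$, put $e_j=\sum_{l\notin J}z_{jl}\xi_l/w_j$. The coefficients are at most $1/h_i$ and sum to at least $1-\eta$. So $e_j=(n_i/h_i)\bar\xi_i-\sum_{l\in a_i}b_l\xi_l$, with $0\le b_l\le1/h_i$ and $\sum b_l\le2\eta$. This gives
$$e_j^2\le8\bar\xi_i^2+\frac{8\eta}{n_i}\sum_{l\in a_i}\xi_l^2.$$
As $J\cap a_i$ has weight at most $\eta\omega_i$, we obtain $\sum_Jw_je_j^2=O(\varepsilon\theta_0)=O(\theta_0^2\Delta)$. By Cauchy–Schwarz, the mixed pairs contribute $O(\theta_0\sqrt{\Delta U})$.

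*Conclusion.* Since $(S(z)-V(z))[v]=\sum z_{jl}y_jy_l-(v'\mu(z))^2$, we have
$$(S(z)-V(z))[v]=\theta_0\Big(1+O\big(\Delta(1+U)+\sqrt{\Delta U}\big)\Big).\tag{7}$$
For $\mathcal H^*$ we have $U=0$ in all directions, so $\theta(\mathcal H^*)\ge\theta_0(1-C\Delta)$. By (2), the same holds for $\hat z$ with a larger $C$. Now (6) and (7) at $\hat z$ give
$$(1-C\Delta)(1+U)\le1+C\Delta(1+U)+C\sqrt{\Delta U}.$$
For small $c$ this forces $U=O(\Delta)$, and (6) completes the proof. ∎

### A.6 Theorem 7

Let $R_m$ be the correlation matrix of one neighborhood. We change only the projection $\xi\sim\mathcal N(0,\sigma^2R_m)$ of its observations on $v$, and only on a uniformly random $k$-set $J$. This is done independently across neighborhoods. We first construct a new projection $y$ with $Eyy'=R_m$.

If $\theta_0>\varepsilon$, put $y=\xi+\lambda\bar\xi1_J$, where $\sigma(1+\varepsilon\lambda)=1$. Then $E\bar y^2=\theta_0$. By the choice of $\sigma$,
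$$\frac1mE\sum_j(y_j-\bar y)^2=\sigma^2(1-\theta_0)+(1-\sigma)^2\theta_0\frac{1-\varepsilon}{\varepsilon}=1-\theta_0.$$
Exchangeability now gives $Eyy'=R_m$.

If $\theta_0\le\varepsilon$, put $y=\xi+\sqrt{(1-\sigma^2)/\varepsilon}\,Zs$. Here $Z$ is an independent standard normal variable and $s$ is supported on $J$. With probability $(m-1)r/(k-1)\le1$, read as zero if $k=1$, all entries of $s$ on $J$ equal one. Otherwise they are independent signs. Then $Ess'=\varepsilon R_m$, so again $Eyy'=R_m$.

The remaining calculation adapts that of Mao and Wein (2021). Multiply each neighborhood by $R_m^{-1/2}$, so that $Q$ becomes standard normal. The transformed $y$ is a finite mixture of laws $\mathcal N(0,I+\Omega)$ with $E\Omega=0$ and $\|\Omega\|_F\le K=K(m,r)$. Its Hermite generating function is
$$Ee^{u'y-\|u\|^2/2}=Ee^{\Omega[u]/2}.$$
Let $b_t$ be the sum of its squared normalized Hermite coefficients of degree $t$. It equals $t!$ times the squared norm of the symmetric coefficient tensor of degree $t$ in this function. Hence $b_0=1$, $b_2=0$, all odd $b_t$ vanish, and $b_t\le K^t$. So $\phi(x)=\sum_tb_tx^t\le1+2K^4x^4$ whenever $K^2x^2\le1/2$.

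Given $v$, the generating function of the whole data matrix at $U\in\mathbb R^{n\times p}$ is that of $N$ independent copies of $y$, evaluated at $Uv$. The degree-$t$ coefficient vectors for two directions $v,\tilde v$ therefore have inner product $(v'\tilde v)^tc_t$, where $\phi(x)^N=\sum_tc_tx^t$. For independent uniform directions, $E(v'\tilde v)^t\le(t/p)^{t/2}$. Cauchy–Schwarz in the Hermite basis gives, for $\ell\le p/(2K^2)$ and non-constant $f$,
$$\frac{(E_Pf-E_Qf)^2}{\operatorname{Var}_Qf}\le\sum_{t=1}^{\ell}c_t(\ell/p)^{t/2}\le\phi\big(\sqrt{\ell/p}\big)^N-1\le e^{2K^4N\ell^2/p^2}-1.\qquad∎$$
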